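# Logarithmic Safety-Aware Regret for BESA+: A Counterexample, the Exact Range of Validity, and a Short Proof After a One-Line Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-aware bandits rank arms by a general function of their reward distributions. The main theorem of Aboutalebi, Precup and Schuster (2019) asserts that their sub-sampling algorithm BESA+ has logarithmic expected regret whenever this function has an unbiased estimator with bounded differences. We show that the theorem is false, so it has no proof as stated. It already fails for the ordinary mean, on the first example in their experiments. We prove two results in its place. First, if near-ties are treated as ties, the asserted bound holds for every such function, every gap and any number of arms. The proof is one application of McDiarmid's inequality and a union bound. Second, for the unmodified algorithm, we prove the asserted bound for exactly those values of the gap and the bounded-difference constant for which it is true.

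## 1 Introduction

In a stochastic multi-armed bandit, a player repeatedly chooses an arm and receives a reward from that arm's unknown distribution. In applications such as clinical trials, the mean reward can be a poor summary of an arm. Aboutalebi, Precup and Schuster [1] therefore give each arm $a$ a value $v_a$, computed from its distribution by a function that the user chooses. If $\star$ is an arm of largest value and $a_t$ is played in round $t$, the safety-aware regret is

$$\mathfrak R_T=\mathbb E\Big[\sum_{t=1}^T (v_\star-v_{a_t})\Big].$$

Their main theorem is the following statement, whose terms are defined in Sections 3 and 4.

> **Claim** [1]. For a well-behaved safety value function with constant $\gamma$, and two arms with rewards in $[0,1]$ and gap $\Delta$, BESA+ satisfies $\mathfrak R_T\le \zeta_{\Delta,\gamma}\log T+\theta_{\Delta,\gamma}$, with constants depending only on $\Delta$ and $\gamma$.

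This paper began as an attempt to simplify the proof of the Claim. That cannot be done, because the Claim is false. Either the algorithm or the range of parameters has to change, and we treat both options.

**Key contributions:** Theorem 4.1 is an elementary counterexample with polynomial regret. Theorem 4.2 gives a short proof of the full conclusion, under the original hypotheses, after one line of the two-armed algorithm is changed. The constants are $\zeta=16\gamma^2/\Delta$ and $\theta=2\Delta$, and the same proof covers $k$ arms. Theorem 4.3 shows that for the original algorithm the Claim holds if and only if $\Delta/\gamma\ge\delta_0$, where $\delta_0\approx0.664$. It also gives the exact worst-case exponent of the regret below this threshold.

## 2 Background and Notation

There are $k\ge2$ arms. Arm $a$ has reward distribution $\phi_a$ on $[0,1]$, and its $i$-th pull returns $X_{a,i}\sim\phi_a$. All rewards are independent. We write $N_{a,t}$ for the number of pulls of $a$ in rounds $1,\dots,t$. Logarithms are natural.

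A *duel* between two arms with $m$ and $m'$ rewards has *size* $n=\min(m,m')$. From each arm's record, $n$ rewards are chosen uniformly without replacement and listed in order of arrival. An estimator applied to these rewards gives the arm's *score* $\tilde v$.

As in [4], we draw all the randomness before play begins. This consists of the rewards and, for every round, pair of arms and pair of counts $(m,m')$, independent index sets for the corresponding duel. Every potential duel is then defined whether or not it takes place. For fixed counts, its two sub-samples are independent i.i.d. samples of size $n$.

Sub-sampling duels were introduced with the BESA algorithm by Baransi, Maillard and Mannor [3]. Their analysis uses a *balance condition* on the arms, which controls long sequences of defeats of the best arm. Chan [8] and Baudry, Kaufmann and Maillard [4] proved logarithmic regret for related algorithms on exponential families. The Claim would replace such distributional assumptions by forced exploration at rate $\log t$.

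We know of no earlier refutation or corrected proof of the Claim, but related phenomena are known. The guarantee for $\varepsilon_n$-greedy in [2] requires a lower bound on the gap. Jun and Zhang [12] observe that forced sampling with the wrong constant can cause polynomial regret in structured bandits. Baudry et al. [5] find a gap-dependent threshold between logarithmic and polynomial regret for gradient bandits. Cowan and Katehakis [9] prove almost-sure bounds for greedy policies with forced exploration.

Our repair uses classical ideas: the comparison rule of successive elimination [11] and the counting argument for UCB1 [2]. Confidence-bound methods for general risk criteria appear in [7, 15].

## 3 Measure of regret

**Definition 3.1 (safety value function).** A safety value function $v$ assigns a real number to each distribution on $[0,1]$. Put $v_a=v(\phi_a)$, fix an arm $\star$ of largest value, and let $\Delta_a=v_\star-v_a$. Then $\mathfrak R_T=\sum_a\Delta_a\,\mathbb E N_{a,T}$.

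**Definition 3.2 (well-behaved).** The function $v$ is well-behaved with constant $\gamma$ if it comes with estimators $\hat v_n:[0,1]^n\to\mathbb R$ such that, for all $n\ge2$:

- $\mathbb E\,\hat v_n=v(\phi)$ on an i.i.d. sample from any $\phi$;
- changing one argument changes $\hat v_n$ by less than $\gamma/n$.

These are the definitions of [1]. We impose nothing at $n=1$, so that their mean-variance example is included. Changing the arguments one at a time shows that any two values of $\hat v_n$ differ by less than $\gamma$. In particular, $\Delta_a<\gamma$.

**Example 1.** For $c>0$, let $v$ be $c$ times the mean and $\hat v_n$ be $c$ times the sample mean. Then $v$ is well-behaved with any constant $\gamma>c$.

Consider a potential duel between $\star$ and $a$ with fixed counts and size $n\ge2$. The difference of the scores has mean $\Delta_a$. It is a function of $2n$ independent variables, each of which can move it by at most $\gamma/n$. McDiarmid's inequality (Lemma B.1) therefore gives, for $\varepsilon>0$,

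$$\Pr[\tilde v_\star-\tilde v_a\le\Delta_a-\varepsilon]\le e^{-n\varepsilon^2/\gamma^2}.\tag{1}$$

## 4 Proposed Algorithm

We first recall the algorithm of [1].

> **Algorithm 1: BESA+** (two arms, round $t$)
>
> 1. If some arm has $N_{a,t-1}=0$ or $N_{a,t-1}<\log t$, play the first such arm. We call this a *forced* pull.
> 2. Otherwise hold a duel and play the arm with the higher score. In case of a tie, play an arm with the fewest pulls.

The motivation given in [1] for forced pulls is that a single unlucky reward can trap BESA forever. The same trap catches BESA+ after $\lceil\log T\rceil$ unlucky rewards, and this is not rare enough.

**Theorem 4.1.** *Let $v$ be the mean, estimated by the sample mean. Let $\star$ be uniform on $[0,1]$, and let $a$ always return $0.4$. For every $T\ge2$, BESA+ satisfies*

$$\mathfrak R_T\ \ge\ 0.04\,\big(T-\lceil\log T\rceil\big)\,T^{-0.92}.$$

*In particular, the Claim is false.*

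*Proof.* Put $n=\lceil\log T\rceil$. Since $\log2.5<0.92$, the first $n$ rewards of $\star$ are all below $0.4$ with probability $0.4^n\ge0.4\,T^{-0.92}$. On this event, $\star$ loses every duel while it has at most $n$ rewards. Once it has $n$ rewards, it is not forced again up to round $T$. Hence $a$ is played at least $T-n$ times, at a cost of $0.1$ each. ∎

The $k$-armed theorem of [1] includes $k=2$, so it fails as well. The supplementary proof of [1] goes wrong where it writes the probability of a sequence of defeats of $\star$ as the product of their individual probabilities. These duels reuse the same rewards of $\star$ and are not independent. In the example above, they all have the same outcome.

No other nondecreasing schedule $f(t)$ in place of $\log t$ rescues the Claim. If the suboptimal arm $a$ is tested first, then $N_{a,2T}\ge\min(T,f(T))$. Logarithmic regret thus requires $f(T)\le\beta\log T$ for some $\beta>0$ and all large $T$. Now take $\star\sim\mathrm{Bernoulli}(p)$ and $a\equiv p/2$, where $p>0$ satisfies $\beta\log\frac1{1-p}<1$. The preceding proof, applied to the event that the first $\lceil\beta\log T\rceil$ rewards of $\star$ are zero, again gives polynomial regret.

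We therefore change step 2. Say that one arm *beats* another in round $t$ if, in their duel of size $n$, its score is higher by more than

$$r_t(n)=2\gamma\sqrt{\frac{\log t}{n}}.$$

> **Algorithm 2: BESA+ with a margin** ($k$ arms, round $t$)
>
> 1. Make a forced pull exactly as in Algorithm 1.
> 2. Otherwise hold one duel for each pair of arms. Among the unbeaten arms, play one with the fewest pulls. If all arms are beaten, play any arm.

For two arms, this is BESA+ with scores within $r_t(n)$ of each other counted as tied. The algorithm uses $\gamma$, which is a property of the chosen estimator. It needs neither the gaps nor the horizon.

**Theorem 4.2.** *Let $v$ be well-behaved with constant $\gamma$. For any $k$ arms with rewards in $[0,1]$ and every $T\ge1$, Algorithm 2 satisfies*

$$\mathfrak R_T\le\sum_{a:\,\Delta_a>0}\Big(\frac{16\gamma^2}{\Delta_a}\log T+2\Delta_a\Big).$$

*Proof.* In a round with duels, every arm has been pulled, so $t\ge3$. Every count is then at least $\log 3>1$. Hence all duels have size at least $2$, and $t>2k$.

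Call such a round *bad* if, for some $a\ne\star$, the duel between $\star$ and $a$ has $\tilde v_\star-\tilde v_a\le\Delta_a-r_t(n)$. For a fixed arm and fixed counts, this has probability at most $t^{-4}$ by (1). There are at most $kt^2$ choices of arm and counts. So the expected number of bad rounds is at most $k\sum_{t>2k}t^{-2}<1$.

Suppose an arm $a$ with $\Delta_a>0$ is chosen by step 2 in a round $t\le T$ that is not bad. Then $\star$ is unbeaten. So $a$ is also unbeaten and has no more pulls than $\star$. Their duel has size $n=N_{a,t-1}$, and

$$\Delta_a-r_t(n)<\tilde v_\star-\tilde v_a\le r_t(n).$$

It follows that $N_{a,t-1}\le16\gamma^2\Delta_a^{-2}\log T$. A forced pull of $a$ satisfies this inequality too, because $\Delta_a<\gamma$. Each pull increases the count, so $a$ is played at most $16\gamma^2\Delta_a^{-2}\log T+1$ times outside the bad rounds. Therefore $\mathbb E N_{a,T}\le16\gamma^2\Delta_a^{-2}\log T+2$. ∎

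The argument in [1] also uses a concentration inequality for sampling without replacement, a decomposition into sequences of defeats, estimates of series, and a separate reduction for $k$ arms. The margin makes all of these unnecessary.

We now return to the unmodified algorithm. For $\beta>0$, let BESA+($\beta$) be Algorithm 1 with $\beta\log t$ in place of $\log t$, so that $\beta=1$ is the original. For $0<\delta<1$, define

$$L(\delta)=\min_{\delta\le p<1}\mathrm{kl}(p-\delta,p),\qquad \mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

This is Vajda's tight lower bound on relative entropy in terms of total variation (see [14]).

**Theorem 4.3.** *Let $\beta>0$, $0<\Delta<\gamma$, $\delta=\Delta/\gamma$ and $\zeta=\beta\Delta+3\gamma^2/\Delta$. Consider BESA+($\beta$) on two-armed instances with gap $\Delta$ whose value function is well-behaved with constant $\gamma$.*

*(a) There is a constant $C=C(\beta,\Delta,\gamma)$ such that, on every such instance and for all $T\ge1$,*

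$$\mathfrak R_T\le\zeta\log T+C\sum_{t=1}^Tt^{-\beta L(\delta)}.$$

*Moreover, $\sup_T\,(\Delta N_{a,T}-\zeta\log T)<\infty$ almost surely.*

*(b) For every $\varepsilon>0$, some such instance has $\mathfrak R_T\ge T^{1-\beta L(\delta)-\varepsilon}$ for all large $T$.*

*Consequently, the Claim holds for a pair $(\Delta,\gamma)$ if and only if $L(\Delta/\gamma)\ge1$.*

The full proof is in Appendix A. The upper bound shows that, apart from events of summable probability, $\star$ is neglected only when its own estimate falls to about $v_a$ or below. The lower bound sharpens Theorem 4.1.

The function $L$ is increasing, and numerically $L(\delta_0)=1$ at $\delta_0\approx0.664$. Pinsker's inequality gives $L(\delta)\ge2\delta^2$, so $\beta\ge\gamma^2/(2\Delta^2)$ always suffices for logarithmic expected regret.

## 5 The empirical examples revisited

The first experiment in [1] plays a uniform arm against a constant arm with reward $r\in\{0.2,0.3,0.4\}$. These instances can be analysed without simulation. By Cramér's theorem, the mean of $n$ uniform rewards is below $r$ with probability $e^{-nI(r)+o(n)}$, where

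$$I(r)=\sup_{\lambda>0}\Big\{-\lambda r-\log\frac{1-e^{-\lambda}}{\lambda}\Big\}.$$

Inequality (2) in Appendix A.4 then gives $\mathfrak R_T\ge T^{1-I(r)-o(1)}$ for BESA+. Numerically, the three exponents $1-I(r)$ are about $0.38$, $0.75$ and $0.94$. By Theorem 4.2, Algorithm 2 has logarithmic regret on all three instances.

## 6 Conclusion and future work

BESA+ plays the worse of two arms only logarithmically often on almost every run. Its expected regret can nevertheless be polynomial whenever $L(\Delta/\gamma)<1$. Counting near-ties as ties restores the intended bound for all gaps and gives it a short proof. We have not determined the exact regret exponent of the unmodified tournament version for more than two arms.

## Appendix A: Proof of Theorem 4.3

The arms are $\star$ and $a$. Write $L=L(\delta)$, and put

$$u_t=(\beta+3/\delta^2)\log t,\qquad Y_n=\hat v_n(X_{\star,1},\dots,X_{\star,n}).$$

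In A.1–A.3, "large $t$" means $t\ge t_0$, where $t_0$ depends only on $\beta$ and $\delta$.

### A.1 Plays of the suboptimal arm

At most $u_T+1$ rounds $t\le T$ have both $a_t=a$ and $N_{a,t-1}<u_t$.

Let $A_t$ be the event that $a_t=a$ and both counts before round $t$ are at least $u_t$. For large $t$, such a round is a duel with $\tilde v_\star\le\tilde v_a$. The counts sum to $t-1$, so there are at most $t$ possibilities for them. By (1) with $\varepsilon=\Delta$,

$$\Pr[A_t]\le t\,e^{-\delta^2u_t}\le t^{-2}.$$

Every remaining play of $a$ has $N_{\star,t-1}<u_t$.

### A.2 Probability that the optimal arm is neglected

We follow [3, 4] in looking for disjoint sub-samples within a long sequence of defeats. Fix a large $t$, put $\ell=\lfloor t^{1/4}\rfloor$, and suppose $N_{\star,t-1}<u_t$.

Fewer than $u_t$ rounds in $[t/2,t)$ play $\star$. Since $(t/2-1-u_t)/(u_t+1)\ge\ell^2$, some $\ell^2$ consecutive rounds in this interval all play $a$. In these rounds, $a$ has at least $t/2-1-u_t\ge t/3$ rewards, so it is not forced. Neither is $\star$, since it is not played. These rounds are therefore duels, with counts

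$$(N_a,N_\star)=(m,n),\ (m+1,n),\ \dots,\ (m+\ell^2-1,n)$$

for some integers $m\in[t/3,t]$ and $n\in[\beta\log(t/2),u_t)$. In each of them $\star$ has score $Y_n$, and $a$ scores at least as much. So one of the following events occurs:

- $G_t$: $\ Y_n\le v_a+\gamma/n$ for some $n\ge\beta\log(t/2)$.
- $B_t$: for some $(m,n)$ in the stated ranges, the score of $a$ exceeds $v_a+\gamma/n$ in all $\ell^2$ of these potential duels.

Summing Lemma B.2 over $n$ gives

$$\Pr[G_t]\le\frac{e^{\lambda}}{1-e^{-L}}\,(t/2)^{-\beta L}.$$

To bound $\Pr[B_t]$, fix $(m,n)$ and split the $\ell^2$ independent index sets of arm $a$ into $\ell$ groups of $\ell$ sets. Two given sets intersect with probability at most $3n^2/t$. The sets in a given group are thus pairwise disjoint with probability at least $1-\binom{\ell}{2}3u_t^2/t\ge\frac12$. Hence, with probability at least $1-2^{-\ell}$, some group consists of pairwise disjoint sets.

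Condition on the index sets and take the first such group. Its $\ell$ scores are independent, each with mean $v_a$. Markov's inequality, applied to $\hat v_n-\inf\hat v_n\in[0,\gamma]$, shows that each score exceeds $v_a+\gamma/n$ with probability at most $\gamma/(\gamma+\gamma/n)=1-\frac1{n+1}$. A union bound over $(m,n)$ gives, for large $t$,

$$\Pr[B_t]\le t\,u_t\big(2^{-\ell}+e^{-\ell/(u_t+1)}\big)\le t^{-2}.$$

### A.3 The upper bound

By A.1 and A.2,

$$N_{a,T}\le u_T+1+t_0+\sum_{t=t_0}^T\big(\mathbf 1_{A_t}+\mathbf 1_{B_t}+\mathbf 1_{G_t}\big).$$

Multiply by $\Delta$ and take expectations. We have $\Delta u_T=\zeta\log T$, and additive constants can be absorbed into $C$ because $\sum_{t\le T}t^{-\beta L}\ge1$. This proves the regret bound in (a).

By the Borel–Cantelli lemma, almost surely only finitely many $A_t$ and $B_t$ occur. The events $G_t$ decrease and their probabilities tend to zero, so the same is true of them. This proves the almost-sure statement.

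### A.4 The lower bound

Let $v$ be $c$ times the mean, as in Example 1. Let $a$ always return a number $q$ smaller than the mean of $\star$. For $T\ge2$ large enough that $n=\lceil\beta\log T\rceil\le T$, put $W_j=\sum_{i\le j}(X_{\star,i}-q)$.

Suppose $W_1,\dots,W_n$ are all negative. We claim that $N_{\star,T}\le n$. Otherwise, consider the round $t\le T$ in which $\star$ receives its $(n+1)$-st pull. This pull is not forced, so $\star$ has won a duel. Consider the first duel that it wins, say in round $s\le t$. All earlier pulls of $\star$ were forced, so

$$N_{\star,s-1}\le\lceil\beta\log s\rceil\le\min(n,N_{a,s-1}),$$

where the last step uses that $a$ is not forced in round $s$. Thus $\star$ uses its whole record in this duel. The mean of that record is below $q$, so $\star$ loses, a contradiction.

We next use the cycle lemma argument [10]. If $W_n<0$, rotate the $n$ increments so that they start just after the last maximum of $W_0=0,W_1,\dots,W_n$. All partial sums of the rotated sequence are negative. The $n$ rotations have the same distribution, so $\Pr[W_1,\dots,W_n<0]\ge\Pr[W_n<0]/n$. Therefore

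$$\mathfrak R_T\ge\Delta\,\frac{T-n}{n}\,\Pr[W_n<0].\tag{2}$$

Let $p\in(\delta,1)$ attain the minimum defining $L$ (see the proof of Lemma B.2). Take $\star\sim\mathrm{Bernoulli}(p)$, $c\in(\Delta/p,\gamma)$ and $q=p-\Delta/c$. This instance has gap $\Delta$ and is well-behaved with constant $\gamma$. Choose $c$ so close to $\gamma$ that $\beta\,\mathrm{kl}(q,p)<\beta L+\varepsilon$.

Put $j=\lceil qn\rceil-1$. Since $j$ is a most likely value of $\mathrm{Bin}(n,j/n)$,

$$\Pr[W_n<0]\ge\Pr[\mathrm{Bin}(n,p)=j]=e^{-n\,\mathrm{kl}(j/n,p)}\Pr[\mathrm{Bin}(n,j/n)=j]\ge\frac{e^{-n\,\mathrm{kl}(j/n,p)}}{n+1}.$$

As $j/n\to q$, inequality (2) gives $\mathfrak R_T\ge T^{1-\beta\,\mathrm{kl}(q,p)-o(1)}$. This proves (b).

Finally, take $\beta=1$. If $L\ge1$, the sum in (a) is at most $1+\log T$, and the Claim holds. If $L<1$, part (b) with $\varepsilon<1-L$ refutes it. ∎

## Appendix B: Tools

**Lemma B.1** (McDiarmid [13]; see also [6]). *Let $F$ be a function of independent random variables. Suppose that changing the $i$-th variable changes $F$ by at most $c_i$. Then, for all $\varepsilon>0$,*

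$$\Pr[F\le\mathbb EF-\varepsilon]\le\exp\Big(-\frac{2\varepsilon^2}{\sum_ic_i^2}\Big).$$

The next lemma is a form of Rio's refinement [14] of this inequality. It is used only for Theorem 4.3, and we include a proof.

**Lemma B.2.** *In the setting of Appendix A, there is $\lambda>0$, depending only on $\delta$, such that for all $n\ge2$,*

$$\Pr[Y_n\le v_a+\gamma/n]\le e^{\lambda-nL(\delta)}.$$

*Proof.* Write $q=p-\delta$. The function $p\mapsto\mathrm{kl}(q,p)$ is positive and continuous on $[\delta,1)$ and tends to infinity as $p\to1$. Its derivative is

$$\frac{\delta}{p(1-p)}-\log\frac{p(1-q)}{q(1-p)},$$

which tends to $-\infty$ as $p\downarrow\delta$. So the minimum is positive and is attained at an interior point $p$. At this point we may set

$$\lambda=\log\frac{p(1-q)}{q(1-p)}=\frac{\delta}{p(1-p)}>0.$$

The function $h(s)=\lambda s+\log(1-s+se^{-\lambda})$ is concave on $[0,1]$. Using $1-p+pe^{-\lambda}=\frac{1-p}{1-q}$, we obtain

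$$h'(p)=\lambda-\frac{\delta}{p(1-p)}=0,\qquad h(p)=\lambda\delta-\mathrm{kl}(q,p).$$

Hence $h\le\lambda\delta-L(\delta)$ on $[0,1]$.

Let $F=nY_n/\gamma$, and reveal the $n$ rewards one at a time. Given the past, each increment $d$ of the Doob martingale of $F$ has mean zero and lies in an interval $[-s,1-s]$ with $s\in[0,1]$. By convexity of the exponential,

$$\mathbb E[e^{-\lambda d}\mid\text{past}]\le(1-s)e^{\lambda s}+se^{-\lambda(1-s)}=e^{h(s)}.$$

Thus $\mathbb E\,e^{\lambda(\mathbb EF-F)}\le e^{n(\lambda\delta-L(\delta))}$. The event in the lemma is $\{\mathbb EF-F\ge n\delta-1\}$, and Markov's inequality completes the proof. ∎
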